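# A multirate hybrid algorithm with optimal oracle complexity for variational inequalities with fixed point, equilibrium and minimization constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $\Omega\ne\emptyset$ be the set of common solutions of a nonexpansive fixed point problem, a monotone mixed equilibrium problem and a smooth convex minimization problem in a Hilbert space. Ceng, Wong and Yao gave an algorithm that converges strongly to the solution of a strongly monotone variational inequality over $\Omega$, and a sufficient condition for this limit to solve a triple hierarchical variational inequality. We construct a different algorithm from the same operations. It converges strongly to the same point, with no boundedness assumption, and the sufficient condition is replaced by a necessary and sufficient one. Without any error bound, it brings the three constraint residuals and the Minty gap below $\varepsilon$ with $O(\varepsilon^{-1})$ equilibrium subproblems, $O(\varepsilon^{-1})$ gradients and $O(\varepsilon^{-2})$ evaluations of the nonexpansive mapping. A subproblem counts as one call whatever its parameter. In infinite dimension each of the three counts is optimal up to a constant, even among randomized methods. We also determine the optimal counts for three unequal tolerances.

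**MSC:** 49J40; 47J20; 47H09; 65K15; 90C60

**Keywords:** triple hierarchical variational inequality; mixed equilibrium problem; minimization problem; nonexpansive mapping; multirate splitting; oracle complexity

## 1 Introduction

Throughout, $H$ is a real Hilbert space, $C\subset H$ is nonempty, closed and convex, and $P_C$ is the projection onto $C$. A mapping is *nonexpansive* if it is $1$-Lipschitz, and a *$\rho$-contraction* if it is $\rho$-Lipschitz with $\rho<1$. A mapping $F$ is *$\eta$-strongly monotone* if $\langle Fx-Fy,x-y\rangle\ge\eta\|x-y\|^2$ on its domain.

We consider three constraints. The first is membership in the fixed point set $\mathrm{Fix}(T)$ of a nonexpansive mapping $T:C\to C$. The second is the mixed equilibrium problem [2] for $\Theta:C\times C\to\mathbb R$ and $\varphi:C\to\mathbb R$, whose solution set is
$$\mathrm{MEP}(\Theta,\varphi)=\{x\in C:\ \Theta(x,y)+\varphi(y)-\varphi(x)\ge0,\ \forall y\in C\}.$$
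Algorithms use it through the subproblem of finding $u=T_rx\in C$ with
$$\Theta(u,y)+\varphi(y)-\varphi(u)+\tfrac1r\langle y-u,u-x\rangle\ge0,\quad\forall y\in C.\tag{1.1}$$
The third is membership in the set $\Gamma$ of minimizers of a smooth convex function $f:C\to\mathbb R$.

A particular solution of such constraints can be selected by the viscosity method [3] or the hybrid steepest descent method [4]. Two successive selections give a triple hierarchical variational inequality (THVI), studied by Iiduka [5] and by Ceng, Ansari and Yao [6]. Ceng, Wong and Yao [1] treated the THVI with all three constraints. Their convergence theorem gives no rate.

For one nonexpansive mapping, anchored iterations have residual $O(1/n)$ [7, 8], and this order is optimal [9]. Rates for hierarchical problems with a single innermost problem appear in [10–12], and rates for Halpern-type methods under Hölder error bounds appear in [13]. Sliding methods [14, 15] give separate counts for the terms of a sum. These results do not determine what each constraint costs when each must be met to its own tolerance. We answer that question for the problem of [1].

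### The problem to study

We make the following standing assumptions.

- $T:C\to C$ and $S:H\to H$ are nonexpansive, and $V:H\to H$ is a $\rho$-contraction.
- $F:C\to H$ is $\kappa$-Lipschitz and $\eta$-strongly monotone, with $0<\eta\le\kappa$.
- $0<\mu<2\eta/\kappa^2$ and $0<\gamma\le\tau:=1-\sqrt{1-\mu(2\eta-\mu\kappa^2)}$.
- $f$ is convex and differentiable, and $\nabla f$ is $L$-Lipschitz on $C$, with $L>0$.
- $\Theta(x,y)+\Theta(y,x)\le0$ on $C\times C$, and (1.1) is solvable for all $x\in H$ and $r>0$. This holds in the setting of [1]; see [1, Lemma 2.6].
- $\Omega:=\mathrm{Fix}(T)\cap\mathrm{MEP}(\Theta,\varphi)\cap\Gamma\neq\emptyset$.

Let $x^\dagger\in\Omega$ be the unique solution of
$$\langle(\mu F-\gamma V)x^\dagger,p-x^\dagger\rangle\ge0,\quad\forall p\in\Omega.\tag{1.2}$$
Let $\Xi$ be the solution set of (1.2) with $S$ in place of $V$. The THVI asks for $x^*\in\Xi$ such that
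$$\langle(\mu F-\gamma V)x^*,p-x^*\rangle\ge0,\quad\forall p\in\Xi.\tag{1.3}$$

The main result of [1], Theorem 3.2 there, concerns two sequences $\{x_n\}$ and $\{y_n\}$. Assuming that $\{x_n\}$ is bounded and that several parameter conditions hold, it shows that they converge strongly to $x^\dagger$. It also shows that the limit solves (1.3) if $\|x_n-y_n\|=o(\theta_n)$, where $\theta_n\to0$ is one of the parameters.

Put $Wx=P_C(x-L^{-1}\nabla f(P_Cx))$. We measure the violation of the constraints by
$$E_1(x)=\|x-TP_Cx\|,\qquad E_2(x)=\|x-T_1x\|,\qquad E_3(x)=\|x-Wx\|.$$
Given tolerances $\varepsilon_1,\varepsilon_2,\varepsilon_3$, let $\varepsilon$ be their median and put $d_i=\max\{\varepsilon_i,\varepsilon\}$. Let $x_0$ be the starting point, and let
$$R\ge\|x_0-x^\dagger\|+\|(\mu F-\gamma V)x^\dagger\|.\tag{1.4}$$

Our algorithm converges strongly to $x^\dagger$ and comes with an exact asymptotic test of whether $x^\dagger$ solves (1.3). If $R$ is known and $\varepsilon_i\le R$, it achieves $E_i\le\varepsilon_i$ for all $i$, together with a small gap in (1.2). Up to constants, the numbers of calls to $T$, to (1.1) and to $\nabla f$ are
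$$n_1=\frac{R^2}{\varepsilon_1d_1},\qquad n_2=\frac R{d_2},\qquad n_3=\frac R{\sqrt{\varepsilon_3d_3}}.\tag{1.5}$$
For infinite-dimensional $H$ and $\varepsilon_i\le R/60$, none of these orders can be lowered, even if the other two constraints are known in full. In particular, for equal tolerances the scheme of [1] needs at least of order $\varepsilon^{-2}$ subproblems and gradients in the worst case, while ours needs $O(\varepsilon^{-1})$. Projections onto $C$ are not counted, and (1.1) counts as one call for every $r$.

The algorithm lets each constraint act on its own time grid. It uses the reflections of Lions and Mercier [16], and its energy balance is the passivity principle of wave digital filters [17]. The gradient step is adapted from the accelerated method of Auslender and Teboulle [18]. The certificate in the proof is a bound on the Fitzpatrick function [19]. The lower bounds modify the shift example of [9] and the chain functions of [20], with thresholds as in [21] to handle randomization.

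## 2 Preliminaries

Put
$$Q=(\gamma V+I-\mu F)P_C,\qquad G=I-Q,\qquad q=1-\tau+\gamma\rho<1,\qquad g=f/L.$$
The mapping $I-\mu F$ is $(1-\tau)$-Lipschitz [4], so $Q$ is a $q$-contraction on $H$. Hence $G$ is $(1-q)$-strongly monotone and $2$-Lipschitz. It equals $\mu F-\gamma V$ on $C$. We write $a\lesssim b$ if $a\le cb$ for a constant $c$ that depends only on $q$.

**Lemma 2.1** (see [22]) *A monotone operator $A$ is maximal if and only if $J_t=(I+tA)^{-1}$ is defined on all of $H$ for some, equivalently every, $t>0$. In that case $J_t$ and $I-J_t$ are firmly nonexpansive, and if $x_n\rightharpoonup x$ and $x_n-J_tx_n\to0$, then $0\in Ax$. Every firmly nonexpansive mapping on $H$ is the resolvent $J_1$ of a maximal monotone operator.*

If $b\in Ay$, then $y=J_t(y+tb)$, so $\|y-J_ty\|\le t\|b\|$. Consequently
$$\|x-J_tx\|\le\|x-y\|+t\|b\|,\quad\forall x\in H.\tag{2.1}$$

**Notations** We use three maximal monotone operators $A_i$, with resolvents $J^i_t$.

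- $A_1$ is determined by $J^1_1=\frac14(3I+TP_C)$.
- $b\in A_2u$ means that $u\in C$ and $\Theta(u,y)+\varphi(y)-\varphi(u)\ge\langle b,y-u\rangle$ for all $y\in C$. Thus $J^2_r=T_r$.
- $A_3=\nabla g+N_C$, where $N_C$ is the normal cone. Thus $J^3_tx$ minimizes $g+\frac1{2t}\|\cdot-x\|^2$ over $C$.

Their zero sets are $\mathrm{Fix}(T)$, $\mathrm{MEP}(\Theta,\varphi)$ and $\Gamma$.

**Lemma 2.2** *For $x\in H$, $y\in C$ and $s\ge1$,*
$$E_i(x)\le4\|x-J^i_1x\|\le8\|x-J^i_sx\|,\qquad g(Wx)\le g(y)+\tfrac12\|x-y\|^2.$$

*Proof* The first inequality is clear for $i=1,2$. For $u=J^3_1x$ we have $u=P_C(x-\nabla g(u))$. Hence $\|u-Wx\|\le\|u-P_Cx\|\le\|u-x\|$, which settles $i=3$. The second inequality is (2.1) with $t=1$, applied to $(x-J^i_sx)/s\in A_iJ^i_sx$.

Let $\ell$ be the linearization of $g$ at $P_Cx$. On $C$ we have $\ell\le g\le\ell+\frac12\|\cdot-x\|^2$, and $Wx$ minimizes the last function over $C$. This gives the third inequality. □

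**Lemma 2.3** (cf. [18]) *Let $g$ be any convex function on $C$ with $1$-Lipschitz gradient, and let $u_0,u_1,\ldots\in C$. Put $a_j=(2j-1)/4$, $B_j=j^2/4$, $\bar u_0=u_0$ and*
$$\hat u_j=\frac{B_{j-1}\bar u_{j-1}+a_ju_{j-1}}{B_j},\qquad\bar u_j=\frac{B_{j-1}\bar u_{j-1}+a_ju_j}{B_j}.\tag{2.2}$$
*Then, for all $y\in C$,*
$$B_j\big(g(\bar u_j)-g(y)\big)\le\sum_{n=1}^j\Big(a_n\langle\nabla g(\hat u_n),u_n-y\rangle+\tfrac12\|u_n-u_{n-1}\|^2\Big).$$

*Proof* Let $\ell_n$ be the linearization of $g$ at $\hat u_n$. Since $B_n=B_{n-1}+a_n$ and $a_n^2\le B_n$, smoothness gives
$$B_ng(\bar u_n)\le B_{n-1}\ell_n(\bar u_{n-1})+a_n\ell_n(u_n)+\tfrac12\|u_n-u_{n-1}\|^2.$$
Use $\ell_n(\bar u_{n-1})\le g(\bar u_{n-1})$ and $\ell_n(u_n)\le g(y)+\langle\nabla g(\hat u_n),u_n-y\rangle$, and sum over $n$. □

The next lemma is needed only for unequal tolerances. It is in the spirit of recursive regularization [23].

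**Lemma 2.4** *Let $s\ge1$ be a power of $2$, let $i\in\{1,2,3\}$, and put $d=\|x-J^i_sx\|$. One can compute $x'$ with*
$$\|x'-x\|\le15d,\qquad\|x'-J^i_1x'\|\le5d/s.$$
*The cost is $O(s)$ calls to $T$ if $i=1$, one subproblem if $i=2$, and $O(\sqrt s)$ gradients if $i=3$.*

*Proof* For $i=2$ take $x'=T_sx$ and use (2.1).

For $i=1,3$ we first approximate $J^i_tz$, where $t\ge1$, to within $2^{-n}\|z-J^i_tz\|$.

If $i=1$, then $J^1_tz=J^1_1v$ for $v=J^1_tz+(z-J^1_tz)/t$. This $v$ satisfies $\|z-v\|\le\|z-J^1_tz\|$ and is the fixed point of the $\frac{t-1}{t+1}$-contraction
$$v\mapsto\frac{2z+(t-1)(2J^1_1-I)v}{t+1}.$$
So $O(nt)$ iterations from $z$ suffice.

If $i=3$, apply Lemma 2.3 to $\tilde g=\frac12g+\frac1{4t}\|\cdot-z\|^2$, with $u_j=P_C(u_{j-1}-a_j\nabla\tilde g(\hat u_j))$ and $y=J^3_tz$. By the projection inequality, the sum in that lemma is at most $\frac12\|u_0-y\|^2$. Strong convexity then gives $\|\bar u_j-y\|^2\le8tj^{-2}\|u_0-y\|^2$. Starting from $P_Cz$ and restarting every $\lceil6\sqrt t\rceil$ steps, we need $O(n\sqrt t)$ gradients.

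Now drop the superscript $i$, and put $t_j=2^{-j}s$ and $z_0=x$. For $0\le j<\log_2s$ compute $z_{j+1}$ with
$$\|z_{j+1}-J_{t_j}z_j\|\le2^{-j-1}\|z_j-J_{t_j}z_j\|.$$
By (2.1), the numbers $c_j=\|z_j-J_{t_j}z_j\|/t_j$ satisfy $c_{j+1}\le(1+2^{-j})c_j$. Hence $c_j\le5d/s$, and the total displacement is at most $\frac32\sum_jt_jc_j\le15d$. Let $x'$ be the last $z_j$. The costs are of order $\sum_j(j+1)t_j=O(s)$ and $\sum_j(j+1)\sqrt{t_j}=O(\sqrt s)$, respectively. □

## 3 Main results

We study the following scheme, started at any $x_0=y_0\in H$:
$$\begin{cases}x_k=\frac18x_{k-1}+\frac78\,\mathcal S_k(x_{k-1};Q),\\[2pt] y_k=\mathcal S_k(y_{k-1};Q_k),\qquad k=1,2,\ldots.\end{cases}\tag{3.1}$$
Here,

- $Q_k$ is the constant mapping with value $(\gamma S+I-\mu F)P_Cx_k$;
- the parameters are integers $l_1,l_2,l_3\ge0$ and numbers $s_1,s_2,s_3\in\{1,4,16,\ldots\}$, such that at most one $s_i$ exceeds $1$, and $l_i=0$ for that index;
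- the *basic choice* is $l_i=0$ and $s_i=1$ for all $i$;
- at stage $k$ we put $m_i=2^{k-l_i}$ and $\Lambda_i=s_im_i^2$, and call $i$ *active* if $m_i\ge1$;
- an additional index $0$ is always active, and $K=\lceil64/(1-q)\rceil$.

It remains to define the *sweep* $\mathcal S_k(x;Q)$, for a point $x$ and any $q$-contraction $Q$ on $H$.

Each active index $i$ partitions $[0,1)$ into $N_i$ consecutive intervals $I^i_j$ of lengths $h^i_j$, where
$$N_0=K,\qquad N_1=\Lambda_1,\qquad N_2=m_2,\qquad N_3=2\sqrt{\Lambda_3}.$$
For $i=0,1,2$ the intervals have equal length. For $i=3$ their endpoints are $(j/N_3)^2$, so that $\Lambda_3h^3_j=a_j$.

During $I^i_j$ the index $i$ holds a vector $w^i_j$. Write $w^i(t)=w^i_j$ and $h^i(t)=h^i_j$ for $t\in I^i_j$. Let $z(t)$ be the weighted mean defined by
$$\sum_{i\text{ active}}\frac{z(t)-w^i(t)}{h^i(t)}=0.\tag{3.2}$$
When $I^i_j$ ends, the index $i$ takes the mean $z^i_j$ of $z$ over $I^i_j$ and computes its next vector. We omit the superscript $i$ when it is clear.

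For $i=0$, put $z_0=x$ and $w_{j+1}=Qz_j$ for $j\ge0$. For $i=1,2,3$, put $w_1=x$ and
$$v_j=2z_j-w_j,\qquad w_{j+1}=2u_j-v_j,$$
where
$$u_j=\begin{cases}\frac14(3v_j+TP_Cv_j),&i=1,\\[2pt] T_{s_2m_2}v_j,&i=2,\\[2pt] P_C\big(\frac12(v_j+u_{j-1}-a_j\nabla g(\hat u_j))\big),&i=3.\end{cases}\tag{3.3}$$
For $i=3$ we take $u_0=P_Cx$ and define $\hat u_j$ by (2.2). The output is
$$\mathcal S_k(x;Q)=\bar z:=\int_0^1z(t)\,dt.$$
Since $z$ is a step function, a sweep is a finite computation.

**Theorem 3.1** *Let the standing assumptions and (1.4) hold, and let $\{x_k\}$ be generated by (3.1). Then the following hold at every stage $k\ge1$.*

(i) *$\|x_k-x^\dagger\|\lesssim R$, and for all $p\in\Omega$,*
$$\langle(\mu F-\gamma V)p,x_k-p\rangle+\frac{1-q}2\|x_k-p\|^2\le8^{-k}\frac{\|Gx_0\|^2}{2(1-q)}.$$

(ii) *$E_i(x_k)\le8\|x_k-J^i_{s_i}x_k\|\lesssim R/m_i$ for $i=1,2,3$, and $f(Wx_k)-\min_Cf\lesssim LR^2/m_3^2$.*

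(iii) *Computing $x_1,\ldots,x_k$ takes at most $2s_1m_1^2$ calls to $T$, $2m_2$ subproblems, $4\sqrt{s_3}\,m_3$ gradients, and $Kk$ evaluations of $F$ and $V$.*

*Proof* Part (iii) follows by summing the $N_i$ over the stages at which $i$ is active. We prove the rest in five steps.

Steps 1 and 3 concern a single sweep with an arbitrary $q$-contraction $Q$, with $G=I-Q$, and an arbitrary $p\in\Omega$. There we put $\delta=\|x-p\|$ and $\Delta=\delta+\|Gp\|$.

**Step 1.** *All vectors $z_j,w_j,v_j,u_j$ of the sweep lie within distance $\lesssim\Delta$ of $p$, and*
$$\langle Gp,\bar z-p\rangle+(1-q)\|\bar z-p\|^2\le\frac2K\|x-p\|^2.\tag{3.4}$$

For active $i$ put
$$U_i(t)=\int_0^t\frac{\langle z(t')-w^i(t'),z(t')-p\rangle}{h^i(t')}\,dt'.$$
By (3.2), $\sum_iU_i(t)=0$. The function $z\mapsto\langle z-w,z-p\rangle$ is convex, with minimum $-\frac14\|w-p\|^2$. So a complete interval $I_j$ contributes at least $\langle z_j-w_j,z_j-p\rangle$ to $U_i$, and any initial part of $I_j$ contributes at least $-\frac14\|w_j-p\|^2$. Let $t_j$ be the right endpoint of $I_j$, with $t_0=0$.

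Let $i\ge1$, and put $D_j(y)=\sum_{n=1}^j\langle v_n-u_n,u_n-y\rangle$. Since $z_j=\frac12(v_j+w_j)$ and $u_j=\frac12(v_j+w_{j+1})$,
$$\begin{aligned}4\langle z_j-w_j,z_j-p\rangle&=\|v_j-p\|^2-\|w_j-p\|^2,\\4\langle v_j-u_j,u_j-p\rangle&=\|v_j-p\|^2-\|w_{j+1}-p\|^2.\end{aligned}\tag{3.5}$$
Subtracting and summing, we get
$$U_i(t_j)\ge D_j(p)+\tfrac14\|w_{j+1}-p\|^2-\tfrac14\delta^2.\tag{3.6}$$

For $i=1,2$, (3.3) says that $v_n-u_n\in\Lambda_ih_nA_iu_n$. By monotonicity,
$$D_j(y)\ge\Lambda_i\sum_{n=1}^jh_n\langle b,u_n-y\rangle\quad\text{whenever }b\in A_iy.\tag{3.7}$$
For $i=3$ and $y\in C$, the projection inequality gives
$$\langle v_n-u_n,u_n-y\rangle\ge a_n\langle\nabla g(\hat u_n),u_n-y\rangle+\langle u_n-u_{n-1},u_n-y\rangle.$$
The last term equals $\frac12(\|u_n-u_{n-1}\|^2+\|u_n-y\|^2-\|u_{n-1}-y\|^2)$. Hence Lemma 2.3 yields
$$D_j(y)\ge B_j\big(g(\bar u_j)-g(y)\big)+\tfrac12\|u_j-y\|^2-\tfrac12\|u_0-y\|^2.\tag{3.8}$$

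Taking $y=p$ and $b=0$, we find $D_j(p)\ge0$ for $i=1,2$, and $D_j(p)\ge-\frac12\delta^2$ for $i=3$. The term $\frac14\|w_{j+1}-p\|^2$ in (3.6) covers an incomplete next interval. Therefore, for all $t$,
$$U_1(t)\ge-\tfrac14\delta^2,\qquad U_2(t)\ge-\tfrac14\delta^2,\qquad U_3(t)\ge-\tfrac34\delta^2,$$
whenever these indices are active. In particular $U_0(1)\le\frac54\delta^2$.

For $i=0$ write $z_n-w_n=Gp+(z_n-p)-(Qz_{n-1}-Qp)$, and use
$$\langle Qz_{n-1}-Qp,z_n-p\rangle\le\tfrac q2\big(\|z_{n-1}-p\|^2+\|z_n-p\|^2\big).$$
This gives
$$U_0(t_j)\ge\sum_{n=1}^j\Big(\langle Gp,z_n-p\rangle+(1-q)\|z_n-p\|^2\Big)+\tfrac q2\|z_j-p\|^2-\tfrac12\delta^2.\tag{3.9}$$
Taking $j=K$ and using convexity, we obtain (3.4).

Each of the at most $K$ summands in (3.9) is at least $-\|Gp\|^2/(4(1-q))$. Also $\frac14\|Qz_j-p\|^2\le\frac q2\|z_j-p\|^2+\frac12\|Gp\|^2$. Hence $-U_0(t)\lesssim\Delta^2$ for all $t$. Since the $U_i$ sum to zero, $|U_i(t)|\lesssim\Delta^2$ for every active $i$.

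Now (3.9) bounds the vectors of index $0$. For $i\ge1$, (3.6) gives
$$|D_j(p)|\lesssim\Delta^2,\qquad\|w_{j+1}-p\|\lesssim\Delta.\tag{3.10}$$
The second identity in (3.5) then bounds $v_j$, and $u_j,z_j$ are midpoints of vectors already bounded.

**Step 2.** *Proof of* (i).

Put $c=(1-q)/2$ and $\psi_p(x)=\langle Gp,x-p\rangle+c\|x-p\|^2$. Let $x=x_{k-1}$ and $\bar z=\mathcal S_k(x;Q)$. Since $4/K\le c/8$, (3.4) gives
$$\psi_p(\bar z)\le\tfrac2K\|x-p\|^2-c\|\bar z-p\|^2\le\tfrac c8\|x-\bar z\|^2.$$
Therefore
$$\psi_p(x_k)=\tfrac18\psi_p(x)+\tfrac78\psi_p(\bar z)-\tfrac{7c}{64}\|x-\bar z\|^2\le\tfrac18\psi_p(x_{k-1}).$$
By strong monotonicity,
$$\psi_p(x_0)\le\langle Gx_0,x_0-p\rangle-c\|x_0-p\|^2\le\|Gx_0\|^2/(4c).$$
This proves the inequality in (i). Taking $p=x^\dagger$ and using $\|Gx^\dagger\|\le R$ and $\|Gx_0\|\le2R$, we get $\|x_k-x^\dagger\|\lesssim R$.

**Step 3.** *The output of a sweep has a certificate.*

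The residuals $E_i$ need not be convex, so we introduce bounds that survive averaging. For fixed $p\in\Omega$, call a point $x$ *$(k,M)$-certified* if there are $\chi_i\in C$ and $\pi_i\in H$, $i=1,2,3$, such that, with the $m_i$ and $\Lambda_i$ of stage $k$,
$$\|x-p\|\le M,\quad m_i\|x-\chi_i\|\le M,\quad\|\pi_i\|\le m_iM,\quad\|\pi_1+\pi_2+\pi_3\|\le M,\tag{3.11}$$
$$\Lambda_i\langle b,\chi_i-y\rangle+\langle\pi_i,y-p\rangle\le M^2\quad\text{whenever }b\in A_iy,\tag{3.12}$$
$$m_3^2\big(g(\chi_3)-g(p)\big)\le M^2.\tag{3.13}$$

We claim that $\bar z$ is $(k,M)$-certified with $M\lesssim\Delta$. Step 1 gives $\|\bar z-p\|\lesssim\Delta$. For inactive $i$ take $\chi_i=p$ and $\pi_i=0$. The conditions involving only $i$ then hold, because $m_i<1$ and $0\in A_ip$.

For active $i$ put $\chi_i=\sum_jh_ju_j$. For $i=1$ this point need not lie in $C$, and we do not require it to: membership in $C$ is required, and used, only for $\chi_3$. Put also
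$$\pi_i=\sum_j(v_j-u_j)\quad(i=1,2),\qquad\pi_3=\sum_j(v_j-u_j)-(u_{N_3}-u_0).$$

We have $D_{N_i}(y)=D_{N_i}(p)-\langle\sum_j(v_j-u_j),y-p\rangle$. For $i=1,2$, (3.7) therefore bounds the left side of (3.12) by $D_{N_i}(p)$. For $i=3$ we have $\chi_3=\bar u_{N_3}$ and $B_{N_3}=\Lambda_3$, and $g(\chi_3)-g(y)\ge\langle b,\chi_3-y\rangle$ when $b\in A_3y$. Thus (3.8) bounds the left sides of (3.12) and (3.13) by $D_{N_3}(p)+\frac12\delta^2$. By (3.10), all these bounds are $\lesssim\Delta^2$.

Next, $\chi_i-\bar z=\frac12\sum_jh_j(w_{j+1}-w_j)$. The lengths $h_j$ are nondecreasing and at most $1/m_i$. Summation by parts gives
$$\|\chi_i-\bar z\|\le m_i^{-1}\max_j\|w_j-p\|\lesssim\Delta/m_i.$$

Integrating (3.2) gives $\sum_i\sum_j(z^i_j-w^i_j)=0$. For $i\ge1$,
$$z_j-w_j=(v_j-u_j)+\tfrac12(w_{j+1}-w_j),$$
and the index $0$ contributes $K$ terms of norm $\lesssim\Delta$. Hence $\|\pi_1+\pi_2+\pi_3\|\lesssim\Delta$.

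It remains to bound each $\pi_i$. For $i=2,3$, Step 1 gives $\|\pi_i\|\lesssim N_i\Delta$. For $i=1$, the mapping $v_j\mapsto w_{j+1}=\frac12(v_j+TP_Cv_j)$ is firmly nonexpansive and fixes $p$. So (3.5) gives $\langle v_j-u_j,u_j-p\rangle\ge\|v_j-u_j\|^2$, and therefore
$$\|\pi_1\|^2\le N_1D_{N_1}(p)\lesssim\Lambda_1\Delta^2.$$
Thus $\|\pi_i\|\lesssim m_i\Delta$ whenever $s_i=1$. If $s_i>1$, then $m_i=2^k$ is at least $1$ and at least the other two $m_j$, and those two indices have $s_j=1$. The bound on $\pi_1+\pi_2+\pi_3$ then gives $\|\pi_i\|\lesssim m_i\Delta$ as well. This proves the claim.

**Step 4.** *If $x$ is $(k,M)$-certified, then*
$$\|x-J^i_{s_i}x\|\le6M/m_i,\qquad g(Wx)-g(p)\le2M^2/m_3^2.\tag{3.14}$$

Put $x^{(i)}=\chi_i+\pi_i/m_i^2$ and $y^{(i)}=J^i_{s_i}x^{(i)}$. Apply (3.12) with $y=y^{(i)}$ and $b=(x^{(i)}-y^{(i)})/s_i$. It becomes
$$m_i^2\|\chi_i-y^{(i)}\|^2+\langle\pi_i,\chi_i-p\rangle\le M^2.$$
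By (3.11),
$$\sum_i\langle\pi_i,\chi_i-p\rangle=\Big\langle\sum_i\pi_i,x-p\Big\rangle+\sum_i\langle\pi_i,\chi_i-x\rangle\ge-4M^2.$$
Summing over $i$ gives $m_i\|\chi_i-y^{(i)}\|\le\sqrt7M$. Since $I-J^i_{s_i}$ is nonexpansive,
$$\|x-J^i_{s_i}x\|\le\|x-x^{(i)}\|+\|x^{(i)}-y^{(i)}\|\le(3+\sqrt7)M/m_i.$$
The second bound in (3.14) follows from Lemma 2.2 with $y=\chi_3$.

**Step 5.** *Proof of* (ii).

Take $p=x^\dagger$. By Steps 2 and 3 there is $M$ with $R\le M\lesssim R$ such that $\mathcal S_k(x_{k-1};Q)$ is $(k,M/2)$-certified for every $k\ge1$. We show by induction that $x_k$ is $(k,M)$-certified.

At stage $0$ all $m_i\le1$, and we take $\chi_i=p$ and $\pi_i=0$. Let $(\chi_i',\pi_i')$ certify $x_{k-1}$ at stage $k-1$, and let $(\chi_i'',\pi_i'')$ certify the output of the sweep. Passing to stage $k$ doubles $m_i$ and multiplies $\Lambda_i$ by $4$. So $x_{k-1}$ and $(\chi_i',4\pi_i')$ satisfy (3.11)–(3.13) at stage $k$, with each right side multiplied by $4$.

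All left sides are convex in $(x,\chi,\pi)$. Hence
$$\chi_i=\tfrac18\chi_i'+\tfrac78\chi_i'',\qquad\pi_i=\tfrac18(4\pi_i')+\tfrac78\pi_i''$$
certify $x_k$, because $\frac18\cdot4+\frac78\cdot\frac12<1$. Now (ii) follows from (3.14) and Lemma 2.2. □

**Theorem 3.2** *Under the standing assumptions, the sequences generated by (3.1) have the following properties.*

(i) *$\{x_k\}$ converges strongly to the solution $x^\dagger$ of (1.2).*

(ii) *$\{y_k\}$ converges strongly to $P_\Omega\big(x^\dagger-(\mu F-\gamma S)x^\dagger\big)$.*

(iii) *$x^\dagger$ solves THVI (1.3) if and only if $\|x_k-y_k\|\to0$.*

*Proof* (i) By Theorem 3.1 and Lemma 2.1, $\{x_k\}$ is bounded and its weak cluster points lie in $\Omega$. So (1.2) gives $\limsup_k\langle Gx^\dagger,x^\dagger-x_k\rangle\le0$. Theorem 3.1(i) with $p=x^\dagger$ now yields $x_k\to x^\dagger$.

(ii) The values $b_k$ of $Q_k$ converge to $b=x^\dagger-(\mu F-\gamma S)x^\dagger$. Put $p=P_\Omega b$. Since $Q_k$ is a $q$-contraction, (3.4) gives
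$$\|y_k-p\|^2\le\frac1{32}\|y_{k-1}-p\|^2+\frac{\langle b_k-p,y_k-p\rangle}{1-q}.\tag{3.15}$$
Hence $\|y_k-p\|\le32^{-1/2}\|y_{k-1}-p\|+\|b_k-p\|/(1-q)$, and $\{y_k\}$ is bounded.

By Step 3 above, $y_k$ is $(k,M)$-certified with $M$ independent of $k$. By Step 4 and Lemma 2.1, its weak cluster points lie in $\Omega$. Therefore $\limsup_k\langle b_k-p,y_k-p\rangle\le0$. Taking upper limits in (3.15) gives $y_k\to p$.

(iii) By (i) and (ii), $\|x_k-y_k\|\to0$ if and only if $x^\dagger=P_\Omega b$, that is, $x^\dagger\in\Xi$. Since $\Xi\subset\Omega$, this holds if and only if $x^\dagger$ solves (1.3). □

**Theorem 3.3** *Let the standing assumptions hold, let a bound $R$ as in (1.4) be given, and let $0<\varepsilon_i\le R$, with median $\varepsilon$. One can compute a point $x$ such that*
$$E_i(x)\le\varepsilon_i\quad(i=1,2,3),\qquad\sup_{p\in\Omega}\langle(\mu F-\gamma V)p,x-p\rangle\le R\varepsilon.$$
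*With $n_i$ as in (1.5), the computation uses $\lesssim n_1$ calls to $T$, $\lesssim n_2$ subproblems, $\lesssim n_3$ gradients, and $\lesssim1+\log(R/\varepsilon)$ evaluations of $F$ and $V$.*

*If the two smallest tolerances are equal, $R\varepsilon$ may be replaced by any $\zeta\in(0,R\varepsilon]$. Only the last bound changes, to $\lesssim1+\log(R^2/\zeta)$.*

*Proof* Let $c_0\ge2$ be a large constant depending only on $q$. Let $k$ be the least integer with $2^k\ge c_0R/\varepsilon$. Put $l_i=\lfloor\log_2(d_i/\varepsilon)\rfloor$, and let $s_i$ be the least power of $4$ with $s_i\ge d_i/\varepsilon_i$.

We have $s_i>1$ only if $\varepsilon_i<\varepsilon$. This happens for at most one index, and then $l_i=0$. So the parameters are admissible. At stage $k$,
$$c_0R/d_i\le m_i\le4c_0R/d_i.$$
Theorem 3.1 gives the stated counts for $x_k$, and $\|x_k-J^i_{s_i}x_k\|\lesssim d_i/c_0$. Here and in the remaining error estimates, the implied constants do not depend on $c_0$.

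If all $s_i=1$, take $x=x_k$. Otherwise obtain $x$ from $x_k$ by Lemma 2.4, applied to the index with $s_i>1$. Its cost is $\lesssim n_i$ because $d_i\le R$. For that index $\|x-J^i_1x\|\lesssim\varepsilon_i/c_0$.

In both cases $\omega:=\|x-x_k\|\lesssim\varepsilon/c_0$. Every index $j$ with $s_j=1$ has $\varepsilon_j=d_j\ge\varepsilon$, so
$$\|x-J^j_1x\|\le\|x_k-J^j_1x_k\|+\omega\lesssim\varepsilon_j/c_0.$$

For $p\in\Omega$ we have $\|Gp\|\le\|Gx_k\|+2\|x_k-p\|$, and $\|Gx_k\|\lesssim R$. Using the quadratic term in Theorem 3.1(i) to absorb $2\omega\|x_k-p\|$, we get
$$\langle Gp,x-p\rangle\lesssim8^{-k}R^2+R\omega+\omega^2\lesssim R\varepsilon/c_0.$$
By Lemma 2.2, the first assertion follows when $c_0$ is large enough.

If the two smallest tolerances are equal, then all $s_i=1$ and $x=x_k$. Replace the starting point by $Q^jx_0$. We have $\|Q^jx_0-x^\dagger\|\le R/(1-q)$ and $\|GQ^jx_0\|\le2q^jR$. So the estimates above change only by constants, and Theorem 3.1(i) gives the gap $\zeta$ with some $j\lesssim1+\log(R^2/\zeta)$. □

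For the lower bounds, the *first oracle* returns $Tx$ at a queried point $x$. The *second* returns $T_rx$ for queried $x$ and $r>0$. The *third* returns $f(x)$ and $\nabla f(x)$. A *randomized method* chooses its queries and its output as measurable functions of a random seed and the previous answers.

**Theorem 3.4** *Let $\dim H=\infty$, $C=H$, $F=S=I$, $V=0$, $\Theta=0$, $\mu=\gamma=1$ and $x_0=0$. Let $0<\varepsilon_1,\varepsilon_2,\varepsilon_3\le R/60$ and $i\in\{1,2,3\}$. Consider a randomized method that makes at most $N$ calls to the $i$th oracle and knows the other two constraints in full.*

*Suppose that, for all $T,\varphi,f$ satisfying the standing assumptions and (1.4), its output satisfies $E_j\le\varepsilon_j$ for $j=1,2,3$ with probability at least $1/2$. Then $N\ge n_i/576$.*

*Proof* Here $x^\dagger=P_\Omega0$. So (1.4) holds whenever $\Omega$ contains a point of norm at most $R/2$. We may assume that the method makes exactly $N$ calls. Put
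$$h=\begin{cases}\lfloor d_1/\varepsilon_1\rfloor,&i=1,\\0,&i=2,3,\end{cases}\qquad M=h+N+1,\qquad\delta=\frac R{2\sqrt M},\qquad\nu=\frac\delta{12M}.$$
Split $H=H_1\oplus H_2$ into orthogonal infinite-dimensional closed subspaces. The instances depend on orthonormal vectors $e_1,\ldots,e_M\in H_1$ and $e'_1,\ldots,e'_M\in H_2$. Write $\xi_l=\langle x,e_l\rangle$, $\xi'_l=\langle x,e'_l\rangle$ and $t_+=\max\{t,0\}$. Put $\xi_0=\delta$ and $\xi'_0=0$.

**Step 1.** *The instances.*

For $i=1$, let $Z=\{x:\xi_1+\cdots+\xi_h\le h\delta\}$, and put
$$Tx=\big(2\delta-M\nu-(\xi_M-\nu)_+\big)e_1+\sum_{l=2}^M(\xi_{l-1}-\nu)_+e_l,$$
$$\varphi=\tfrac12\operatorname{dist}(\cdot,Z)^2,\qquad f=L\varphi.$$
Then $T$ is nonexpansive, and $\sum_l(\delta-(l-1)\nu)e_l\in\Omega$.

For $i=2$, let $T=P_{H_1}$ and $f=\frac L2\operatorname{dist}(\cdot,H_1)^2$. Put
$$\ell_l(x)=(\xi_{l-1}-\xi'_{l-1})-(\xi_l+\xi'_l)-4\nu,\qquad 1\le l\le M,$$
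$$Z=\{x:\ell_l(x)\le0\text{ for all }l\},\qquad\varphi=\tfrac12\operatorname{dist}(\cdot,Z)^2.$$
The gradients $\nabla\ell_l$ are mutually orthogonal and have norm at most $2$. Hence
$$T_rx=x-\frac r{1+r}\sum_l\frac{\ell_l(x)_+}{\|\nabla\ell_l\|^2}\nabla\ell_l.$$

For $i=3$, let $T=P_{H_1}$ and $\varphi=\frac12\operatorname{dist}(\cdot,H_1)^2$. With $\sigma=\sqrt{\varepsilon_3/d_3}\le1$, put
$$\ell_l(x)=\xi_{l-1}-\xi_l-\sigma\xi'_l-4\nu,\qquad f=\frac L{10}\sum_{l=1}^M(\ell_l)_+^2.$$
The linear part of $(\ell_l)_l$ has squared norm at most $5$, so $\nabla f$ is $L$-Lipschitz.

For $i=2,3$ we have $\delta\sum_le_l\in\Omega$. Thus all three instances satisfy the standing assumptions and (1.4).

**Step 2.** *The vectors can be chosen so that, with probability at least $3/4$, the output satisfies $|\xi_M|,|\xi'_M|\le\nu$.*

Suppose that a query satisfies $|\xi_l|,|\xi'_l|\le\nu$ for all $l\ge n$, where $n\le M$. In the formula for the $i$th oracle, the terms of index $l>n$ then vanish, and so does $(\xi_M-\nu)_+$. What remains depends only on the vectors of index at most $n$. Call it the *$n$-truncated answer*.

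Fix infinite orthonormal sequences in $H_1$ and $H_2$, and take the vectors of index at most $h$ from them. This determines the two known constraints.

Run the method, giving the $(h+j)$-truncated answer to its $j$th query $X_j$, and let $X_{N+1}$ be its output. The random vectors $X_1,\ldots,X_j$ do not depend on the vectors of index $h+j$ or higher. Their inner products with the members of an orthonormal sequence tend to zero for every seed.

So, successively for $j=1,\ldots,N+1$, we can choose nonrandom $e_{h+j}$ and $e'_{h+j}$ among the unused members with the following property. Their inner products with $X_1,\ldots,X_j$ are all at most $\nu$ in modulus, except with probability at most $1/(4(N+1))$.

Outside an event of probability at most $1/4$, all truncated answers are then true answers, and the output has the required property.

**Step 3.** *The bounds.*

By Step 2 and the hypothesis, some point $x$ satisfies both $|\xi_M|,|\xi'_M|\le\nu$ and $E_j(x)\le\varepsilon_j$ for all $j$. Note that $\min_{j\ne i}\varepsilon_j\le d_i$.

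Let $i=1$. Since $2E_2(x)=E_3(x)=\operatorname{dist}(x,Z)$, this distance is at most $2d_1$. Put $c_l=\langle x-Tx,e_l\rangle$. Then $\xi_1=2\delta-M\nu+c_1$, and $\xi_l\ge\xi_{l-1}-\nu+c_l$ for $l\ge2$. Hence $\xi_l\ge\frac32\delta-\sqrt h\,\varepsilon_1$ for $1\le l\le h$, and
$$2d_1\ge\operatorname{dist}(x,Z)\ge\tfrac12\sqrt h\,\delta-h\varepsilon_1\ge\tfrac12\sqrt h\,\delta-d_1.$$
Thus $M\ge hR^2/(144d_1^2)\ge4h$. Since $h\ge d_1/(2\varepsilon_1)$, we get $N=M-h-1\ge M/2\ge n_1/576$.

For $i=2,3$ write $\lambda=\big(\sum_l\ell_l(x)_+^2\big)^{1/2}$.

Let $i=2$. Then $\lambda\le4E_2(x)\le4d_2$ and $\operatorname{dist}(x,H_1)\le d_2$. Summing the $\ell_l(x)$ gives
$$\sqrt M\,\lambda\ge\delta-(\xi_M+\xi'_M)-4M\nu-2\sum_{l<M}\xi'_l\ge\tfrac12\delta-2\sqrt M\,d_2.$$
So $R/(4M)\le6d_2$, that is, $M\ge n_2/24$.

Let $i=3$. The component of $\nabla f(x)/L$ in $H_2$ has norm $\sigma\lambda/5$, so $\lambda\le5\varepsilon_3/\sigma$. Also $\operatorname{dist}(x,H_1)\le2d_3$. Summing the $\ell_l(x)$ gives $\sqrt M\,\lambda\ge\frac12\delta-2\sigma\sqrt M\,d_3$. So $R/(4M)\le7\sqrt{\varepsilon_3d_3}$, that is, $M\ge n_3/28$.

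In the last two cases $n_i\ge60$. Hence $M\ge2$ and $N=M-1\ge M/2\ge n_i/56$. □

**Remark 3.5** The basic choice of parameters needs no knowledge of $R$. With $n=2^k$, the point $x_k$ costs $O(n)$ subproblems, $O(n)$ gradients and $O(n^2)$ calls to $T$. Its three residuals are $O(n^{-1})$, the objective error at $Wx_k$ is $O(n^{-2})$, and its Minty gap in (1.2) is at most $O(n^{-3})$. The subproblems at stage $k$ have parameter $r=n$.

**Remark 3.6** The rates concern residuals and gaps, and we claim no rate for $\|x_k-x^\dagger\|$. As in [1], the limit $x^\dagger$ does not depend on $S$, so it solves (1.3) only when the test in Theorem 3.2(iii) succeeds.

This restriction can be avoided when $\gamma<\mu\eta$. Then $\mu F-\gamma S$ is strongly monotone and $\Xi=\{x^*\}$. For small $t>0$, the mapping $(I-t(\mu F-\gamma S))P_C$ is a contraction. The proofs of Theorems 3.1 and 3.2(i) use only that $Q$ is a contraction and that $x^\dagger=P_\Omega Qx^\dagger$. With this mapping as $Q$, and its Lipschitz constant as $q$, they give $x_k\to x^*$ with the same orders for the residuals.

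**Remark 3.7** Our results compare with [1, Theorem 3.2] as follows.

(a) Scheme (3.1) differs from the scheme of [1], but uses the same operations and reaches the same limit. Boundedness of the iterates is proved, and there are no parameter sequences subject to conditions such as (H1)–(H4) of [1].

(b) The sufficient condition $\|x_n-y_n\|=o(\theta_n)$ is replaced by the necessary and sufficient condition $\|x_k-y_k\|\to0$.

(c) The scheme of [1] calls each of the three oracles once per step. By Theorem 3.4 with $i=1$, any such scheme needs at least $R^2/(576\varepsilon^2)$ subproblems and gradients to guarantee residuals at most $\varepsilon\le R/60$ in infinite dimension. Theorem 3.3 lowers both counts to the optimal order $R/\varepsilon$, while the number of calls to $T$ remains of optimal order.

(d) The order $\varepsilon^{-1}$ for a single nonexpansive mapping [8, 9] does not survive an additional constraint. The first instance in Theorem 3.4 shows that one known half-space already raises it to $\varepsilon^{-2}$.
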